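# How Large a Vocabulary Can One Transformer Count?

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer whose embedding dimension $d$ is at least the vocabulary size $m$ can compute the frequency of a query token with one set of weights for all context lengths. The known solutions for $d\ll m$ must be rebuilt as the context grows. We ask whether this is necessary, and find that the answer depends on the activation function. Allow $L$ layers, any number of softmax heads, MLPs of any width, and arbitrary real weights. With ReLU, the largest vocabulary that one model can count at all lengths lies between $(d-1)L$ and $dL+1$. For fixed $L$, it is $\Theta(d^{2^{L-1}})$ with SwiGLU and $\Theta(d^{2^L})$ with ReGLU. In particular, at dimension $O(\log^2 m)$, about $\log\log m$ gated layers are necessary and sufficient, while a ReLU transformer needs $\Omega(m/\log^2 m)$ layers. Beyond our upper bounds, the counting error grows linearly with the context length for almost every i.i.d. source.

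## 1 Introduction

In the **Query Count** (QC) task, a model reads $n$ tokens from a vocabulary of size $m$ and reports how often the last token occurs. Yehudai et al. (2024) give two transformers for this task. Their Histogram solution needs embedding dimension $d\ge m$. Their CountAttend solution needs only $d=O(\log m)$, but its attention logits and its MLP grow with $n$. They argue that counting has a phase transition at $d=m$.

Of these two solutions, only Histogram is a single model. It returns the exact relative frequency of the query at every length, with no change of weights. A model that extrapolates to arbitrary lengths needs this property. We therefore ask: *how large can the vocabulary be, if one transformer must count at all lengths?* We call this size the **counting capacity** $M(d,L)$ of transformers with dimension $d$ and depth $L$.

The existing impossibility results for QC either treat one particular mechanism or bound a Lipschitz constant. They do not show that the capacity is finite, even for one layer. We determine its order of growth, with no restriction on the heads, the MLP width, or the size of the weights.

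- **The linear regime.** With ReLU MLPs, $(d-1)L\le M(d,L)\le dL+1$. For one layer the capacity is exactly $d+1$, so the proposed transition holds for all mechanisms. The upper bound also holds for sigmoid, tanh, SiLU, the tanh form of GELU, and the original sigmoid-gated GLU.
- **The doubly exponential regime.** For fixed $L$, the capacity is $\Theta(d^{2^{L-1}})$ with SwiGLU and $\Theta(d^{2^L})$ with ReGLU. These models have no transition at $d=m$. They can use a new mechanism, ChainRule, in which softmax denominators cancel in a telescoping product.
- **A single context length.** If $m>dL+1$, a ReLU transformer with bounded weights needs MLP width $n^{\Omega(1)}$ to count at length $n$, whatever mechanism it uses. Width $O(\sqrt n)$ is achievable with bounded weights and $dL=\mathrm{polylog}(m)$.

Our results concern expressivity. As in the theory of Yehudai et al., the model has no normalization layers. As in their constructions, positional embeddings serve only to mark the ends of the input.

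## 2 Related Work

The closest work is Yehudai et al. (2024). Their general QC bound forces the Lipschitz constant to grow with $m^{1/d}$, a quantity that is bounded once $d\ge\log m$. They ask for lower bounds on deep models that avoid Lipschitz assumptions, and we give such a bound for counting at all lengths. Behrens et al. (2025) give one-layer solutions for $d<m$ whose dimension or temperature depends on the length. They also identify the softmax denominator as an obstacle to counting. Shaffy et al. (2026) determine how the norms of a single attention sublayer must grow with the length, for two symbols. Sälzer et al. (2026) show that unmasked ReLU transformers with one-hot embeddings can evaluate polynomials in the token frequencies. Our linear bound holds despite this ability to multiply.

General lower bounds are known for deep decoders at finite precision (Chen et al., 2024) and for one layer at infinite precision (Kozachinskiy, 2024). They concern other tasks. We use the standard view of long-context attention as a map on distributions. Furuya et al. (2024) prove universal approximation at fixed dimension in that setting, with a model that depends on the target accuracy. Counting at all lengths requires the error of one model to tend to zero.

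Several of our tools have precedents. Gated MLPs are due to Dauphin et al. (2017) and Shazeer (2020), and it is known that two ReGLU or SwiGLU units multiply exactly (e.g., Arefin et al., 2026). ChainRule combines telescoping ratios, familiar from approximate counting (Jerrum et al., 1986), with Ben-Or's interpolation trick (see Nisan and Wigderson, 1997). Grigoriev et al. (1995) and Saha et al. (2026) show that exponential gates do not help in certain algebraic computations. We need a version that preserves the architecture, and derive it from the theorem of Ax (1971). Our final dimension count is the polynomial method used for few-distance sets (Koornwinder, 1976).

## 3 Setting and Problem Setup

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\sigma(a)=1/(1+e^{-a})$, and $\log$ has base two. The simplex of distributions on $[m]$ is $\Delta$, and its vertices are $\mathbf e_1,\dots,\mathbf e_m$. We assume $m,d\ge2$.

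### 3.1 Transformers

The input is $x_1,\dots,x_n\in[m]$. The initial state $X_i^{(0)}$ is the embedding $\mathbf v_{x_i}\in\mathbb R^d$, plus a vector $\boldsymbol\pi_{\rm first}$ if $i=1$ and a vector $\boldsymbol\pi_{\rm last}$ if $i=n$. Writing $X_i=X_i^{(\ell-1)}$, layer $\ell\in[L]$ computes

$$
\tilde X_i=X_i+\sum_{h=1}^H\frac{\sum_{j\in J_i}\exp(X_i^\top W^{(h,\ell)}X_j)\,V^{(h,\ell)}X_j}{\sum_{j\in J_i}\exp(X_i^\top W^{(h,\ell)}X_j)},
\qquad X_i^{(\ell)}=\tilde X_i+\mathcal N^{(\ell)}(\tilde X_i).
$$

The matrices $W^{(h,\ell)},V^{(h,\ell)}\in\mathbb R^{d\times d}$ are arbitrary. All results hold both for causal attention, $J_i=[i]$, and for unmasked attention, $J_i=[n]$. The output is $T(\mathbf x)=\rho(X_n^{(L)})$ for an affine function $\rho$. Arithmetic is exact.

The MLP $\mathcal N^{(\ell)}$ is an affine function of finitely many hidden units. An ordinary unit computes $g(\alpha(\mathbf z))$ and a gated unit computes $g(\alpha(\mathbf z))\beta(\mathbf z)$, where $\alpha,\beta$ are affine. The gated units with $g=\sigma$, $g=\mathrm{ReLU}$ and $g(a)=\mathrm{SiLU}(a)=a\sigma(a)$ are called GLU, ReGLU and SwiGLU.

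More generally, a locally Lipschitz map $\mathcal N:\mathbb R^d\to\mathbb R^d$ has **degree $k\ge1$** if $\mathbb R^d$ splits into finitely many Borel pieces, on each of which

$$
\mathcal N(\mathbf z)=P_0(\mathbf z)+\sum_{i}\sigma(Q_i(\mathbf z))\,P_i(\mathbf z). \tag{1}
$$

Here the sum is finite, the $P_i$ are polynomial maps of degree at most $k$, and the $Q_i$ are arbitrary real polynomials.

ReLU networks of any depth have degree 1. So do MLPs with sigmoid, tanh, SiLU or GLU units. The same is true of the tanh form of GELU, which is $a\sigma(Q(a))$ for a cubic $Q$. ReGLU and SwiGLU MLPs have degree 2.

### 3.2 The Counting Task

Let $y_{QC}(\mathbf x)=\sum_{i=1}^n\mathbb I[x_i=x_n]$. The states of a fixed transformer are bounded independently of $n$, so we ask it for the relative frequency. We say that $T$ **counts at length $n$** if

$$
|nT(\mathbf x)-y_{QC}(\mathbf x)|<\tfrac12\qquad\text{for all }\mathbf x\in[m]^n.
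$$

For a given type of MLP, $M(d,L)$ is the largest $m$ for which one transformer of dimension $d$ and depth $L$ counts at every length. Its number of heads, MLP width and weights may depend arbitrarily on $m$.

## 4 Query Count at All Lengths

We first give a construction for ReLU and a construction for gated MLPs. We then prove a general limitation that matches both.

### 4.1 The Relay Solution

Depth can replace dimension if each layer counts a different part of the vocabulary.

**Theorem 4.1 (Relay Solution).** *If $m\le(d-1)L$, there is an $L$-layer ReLU transformer with one head per layer and MLP width $O(d)$ such that $T(\mathbf x)=y_{QC}(\mathbf x)/n$ for all $n$ and $\mathbf x$. For $L=1$, this holds whenever $m\le d+1$.*

Each layer runs Histogram on $d-1$ tokens. The remaining coordinate stores the identity of a token until its turn comes, and stores its frequency afterwards. The proof is in Appendix A.1.

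### 4.2 The ChainRule Solution

A softmax head can favor tokens that resemble the query. At a fixed temperature, however, it gives positive weight to every token, and it divides by a sum that depends on the context. Multiplication removes both effects exactly.

**Theorem 4.2 (ChainRule Solution).** *Let $\kappa=2^{L-1}$ for SwiGLU and $\kappa=2^L$ for ReGLU. If*

$$
m\le\left\lfloor \frac{d}{4\kappa^2}\right\rfloor^{\kappa},
$$

*there is an $L$-layer transformer such that $T(\mathbf x)=y_{QC}(\mathbf x)/n$ for all $n$ and $\mathbf x$. It uses $\kappa^2$ heads, all in the first layer. Its MLP width is $O(d)$ for SwiGLU and $O(d^2)$ for ReGLU.*

Write each token $x$ as a string of digits $x[1],\dots,x[\kappa]$. For the query $q=x_n$, define

$$
Z_a(t)=\frac1n\sum_{j=1}^n\prod_{b\le a}\Big(1+t\,\mathbb I\big[x_j[b]=q[b]\big]\Big),\qquad Z_0(t)=1. \tag{2}
$$

One head computes the ratio $Z_a(t)/Z_{a-1}(t)$. The MLPs multiply $\kappa$ such ratios in a binary tree, which leaves $Z_\kappa(t)$. This is a polynomial in $t$, and its coefficient of $t^\kappa$ is the frequency of $q$. A fixed linear combination of its values at $t=0,\dots,\kappa$ extracts that coefficient. Appendix A.2 gives the details.

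With binary digits, a SwiGLU transformer of dimension at most $32\log^2m$ and depth $\lceil\log\log m\rceil+1$ counts at all lengths. Apart from its embedding table, it has $\mathrm{polylog}(m)$ parameters.

### 4.3 General Limitation for Fixed Degree

**Theorem 4.3.** *Let $T$ have dimension $d$, depth $L$, and MLPs of degree $k$. Put*

$$
K=\binom{dL+k^L}{k^L}.
$$

*Draw $x_1,\dots,x_{n-1}$ independently from $\mathbf p\in\Delta$. For every $q\in[m]$, the output $T(x_1,\dots,x_{n-1},q)$ converges in probability to a number $F_q(\mathbf p)$ as $n\to\infty$. For Lebesgue-almost every $\mathbf p$, at most $K$ tokens $q$ satisfy $F_q(\mathbf p)=p_q$.*

*For SwiGLU MLPs, the same conclusion holds with $K=\binom{d(L+1)+2^{L-1}}{2^{L-1}}$.*

If $m>K$, then for almost every source at least $m-K$ queries have counting error $\Omega(n)$, with probability tending to one. The implied constant depends on the model and the source. Such a model counts at only finitely many lengths.

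To see where the bound comes from, suppose the context consists of copies of one token $j$. Yehudai et al. use the same inputs for their Lipschitz bound. On such a context the attention weights are irrelevant in the limit, and each layer hands the query one vector in $\mathbb R^d$ that depends only on $j$. If the MLPs were polynomials, the output for $q$ would be a polynomial of degree at most $k^L$ in these $dL$ numbers. It must equal $\mathbb I[q=j]$, so the polynomials for different queries are linearly independent.

A wide MLP can memorize the answers on constant contexts, so this argument cannot be applied to $T$ itself. Instead, we fix the pieces that the MLPs use on a positive-measure set of sources, and continue the resulting formulas analytically to the constant contexts. We then show that replacing every exponential by a suitable constant preserves correctness. The new model has polynomial MLPs, and the argument applies to it. The proof is in Appendix A.3.

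**Corollary 4.4.** *The counting capacity satisfies the following bounds, where the constants in $\Theta$ depend only on $L$.*

| MLP | Capacity |
|---|---|
| ReLU | $(d-1)L\le M(d,L)\le dL+1$, and $M(d,1)=d+1$ |
| Any MLP of degree 1 | $M(d,L)\le dL+1$ |
| SwiGLU | $M(d,L)=\Theta(d^{2^{L-1}})$ |
| ReGLU | $M(d,L)=\Theta(d^{2^{L}})$ |

For degree 2, Theorem 4.3 gives $m\le(dL+1)^{2^L}$. If $d\le\mathrm{polylog}(m)$, this forces $L\ge\log\log m-\log\log\log m-O(1)$. The depth of ChainRule is therefore asymptotically optimal. For degree 1, the requirement is $L\ge(m-1)/d$.

**Limitations and Extensions.** For piecewise polynomial MLPs, including ReLU and ReGLU, Theorem 4.3 also holds with rotary position embeddings (Appendix A.4). We make no claim for general absolute positional embeddings, normalization layers, or the error-function form of GELU.

## 5 Query Count at a Single Length

Yehudai et al. show that the MLP in CountAttend must grow with $n$, because it has to approximate $1/x$. We now show that for ReLU transformers with bounded weights, every mechanism above the capacity needs polynomial growth. Call a transformer **$B$-bounded** if all its parameter vectors and matrices, including biases and the readout, have Euclidean or spectral norm at most $B$. In this section the MLPs have one hidden ReLU layer.

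**Theorem 5.1.** *Fix $m,d,L,H,B$ with $m>dL+1$. There is $c>0$ such that, for all sufficiently large $n$, every $B$-bounded ReLU transformer that counts at length $n$ has MLP width at least $n^c$.*

One activation pattern can be accurate only on a set of sources of volume $n^{-\Omega(1)}$. The model therefore needs many patterns. The exponent $c$ depends on the fixed parameters, and we do not estimate it. Polynomial growth is the right form of the answer:

**Proposition 5.2.** *For every $m\ge4$ there are $B$ and $C$ such that, for every $n$, some $B$-bounded ReLU transformer with $d,H=O(\log^2m)$, $L=O(\log\log m)$ and MLP width at most $C\sqrt n$ counts at all lengths up to $n$.*

Both proofs are in Appendix B.

## 6 Conclusions and Future Work

For a model that must count at all lengths, the transition near $d=m$ is exact for one ReLU layer and moves to $dL\approx m$ with depth. It disappears when the MLP can multiply its inputs. With SwiGLU or ReGLU, each additional layer doubles the exponent of $d$ in the capacity.

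Our bounds for gated models match at fixed depth, but leave a gap when $d$ is fixed and $L$ grows. It is also open what the capacity is with general positional embeddings, and whether training finds ChainRule.

## Appendix A: Proofs from Section 4

The constructions set both positional vectors to zero. It suffices to treat the largest allowed $m$, since tokens can be deleted from the vocabulary.

### A.1 Proof of Theorem 4.1

Split $[m]$ into groups $G_1,\dots,G_L$ of size $d-1$, and put $G_{L+1}=\emptyset$. Let $q(\ell,i)$ be the $i$-th token of $G_\ell$. Write a state as $(s,\mathbf u)\in\mathbb R\times\mathbb R^{d-1}$.

Consider a position holding token $q$, and let $f\in[0,1]$ be the frequency of $q$ among the positions it sees. We maintain the following invariant before layer $\ell$:

- $s=f$ if $q\in G_1\cup\dots\cup G_{\ell-1}$, and $s=2q$ otherwise.
- $\mathbf u=\mathbf e_i$ if $q=q(\ell,i)$, and $\mathbf u=0$ if $q\notin G_\ell$.

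The embedding establishes this for $\ell=1$. The function

$$
\chi_j(s)=\mathrm{ReLU}(s-2j+1)-2\,\mathrm{ReLU}(s-2j)+\mathrm{ReLU}(s-2j-1)
$$

equals $1$ at $s=2j$ and vanishes when $|s-2j|\ge1$. Hence $\chi_j(s)=\mathbb I[q=j]$ for all $j\in G_\ell\cup G_{\ell+1}$.

The head has $W=0$, and $V$ is the projection onto $\mathbf u$. It adds the frequency of $q(\ell,i)$ to $u_i$. After this step, $\sum_i\mathrm{ReLU}(u_i-1)$ equals $f$ if $q\in G_\ell$ and $0$ otherwise. This is the extraction used by Behrens et al. (2025). The MLP adds

$$
\sum_i\mathrm{ReLU}(u_i-1)-\sum_{j\in G_\ell}2j\,\chi_j(s)
$$

to $s$. It also adds $\chi_{q(\ell+1,i)}(s)-u_i$ to $u_i$, omitting the first term when $\ell=L$. This takes $O(d)$ units and restores the invariant. The readout returns $s$.

For $L=1$ and $m=d+1$, embed the tokens as $\mathbf e_1,\dots,\mathbf e_d,0$, and take $W=0$ and $V=I$. Let $\mathbf u\in\mathbb R^d$ be the last state after attention, and put $u_{d+1}=2-\sum_{i\le d}u_i$. For every $j\in[d+1]$, the number $u_j$ is $\mathbb I[x_n=j]$ plus the frequency of $j$. The MLP overwrites one coordinate with $\sum_{j\le d+1}\mathrm{ReLU}(u_j-1)$, which is the required output. ∎

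### A.2 Proof of Theorem 4.2

Put $r=\lfloor d/(4\kappa^2)\rfloor$, and identify the vocabulary with $[r]^\kappa$. A state has three parts:

- blocks $O_1,\dots,O_\kappa\in\mathbb R^r$, holding the one-hot encodings of the digits;
- blocks $S_{t,a}\in\mathbb R^r$ for $t,a\in[\kappa]$, initially zero;
- $2\kappa^2$ scalar registers, initially zero.

This uses $\kappa r+\kappa^2r+2\kappa^2\le d$ coordinates.

**Attention.** The first layer has one head for each $(t,a)\in[\kappa]^2$. Its matrix $W$ is $\ln(1+t)$ times the projection onto $O_1,\dots,O_{a-1}$. Its matrix $V$ copies $O_a$ into $S_{t,a}$. Later layers have $V=0$, so we only need to follow the last position, which holds $q$.

Head $(t,a)$ gives position $j$ the weight

$$
\frac{1}{nZ_{a-1}(t)}\prod_{b<a}\Big(1+t\,\mathbb I\big[x_j[b]=q[b]\big]\Big).
$$

After attention, $S_{t,a}$ is the distribution of the $a$-th digit under these weights. Let $s_{t,a}=\langle O_a,S_{t,a}\rangle$ be the probability that it assigns to $q[a]$. By (2),

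$$
1+ts_{t,a}=\frac{Z_a(t)}{Z_{a-1}(t)},\qquad\text{so}\qquad \prod_{a=1}^\kappa(1+ts_{t,a})=Z_\kappa(t).
$$

**Multiplication.** Both $g=\mathrm{ReLU}$ and $g=\mathrm{SiLU}$ satisfy $g(\alpha)\beta-g(-\alpha)\beta=\alpha\beta$. Thus two gated units multiply two affine functions of the state.

For SwiGLU, the first MLP writes the $\kappa^2$ numbers $1+ts_{t,a}$ into registers, using $2\kappa^2r\le d$ units. For each $t$ there are now $2^{L-1}$ factors.

For ReGLU, the first MLP can also multiply adjacent factors. The entries of $S_{t,a}$ lie in $[0,1]$, so

$$
s_{t,a}s_{t,a+1}=\sum_{i,j\in[r]}\mathrm{ReLU}\big(S_{t,a}[i]+O_a[i]+O_{a+1}[j]-2\big)\,S_{t,a+1}[j].
$$

Indeed, the ReLU equals $S_{t,a}[i]$ when both one-hot entries are $1$, and vanishes otherwise. The first MLP therefore writes $(1+ts_{t,a})(1+ts_{t,a+1})$ for every $t$ and every odd $a$, using $O(\kappa^2r^2)$ units. Again there are $2^{L-1}$ factors for each $t$.

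In both cases, each of the remaining $L-1$ MLPs multiplies the factors in pairs and writes the products into fresh registers. Fewer than $2\kappa$ registers are used for each $t$, and the last one holds $Z_\kappa(t)$.

**Readout.** By (2), $Z_\kappa$ is a polynomial of degree at most $\kappa$ with $Z_\kappa(0)=1$. Its coefficient of $t^\kappa$ is $y_{QC}/n$. Taking the $\kappa$-th finite difference gives

$$
\frac{y_{QC}}n=\frac1{\kappa!}\sum_{t=0}^\kappa(-1)^{\kappa-t}\binom\kappa t Z_\kappa(t),
$$

which is an affine function of the final state. ∎

### A.3 Proof of Theorem 4.3

#### A.3.1 The long-context limit

For $\mathbf p\in\Delta$, we define $m$ context states $\mathbf z_j^{(\ell)}$ and $m$ query states $\mathbf u_q^{(\ell)}$. Start from $\mathbf z_j^{(0)}=\mathbf v_j$ and $\mathbf u_q^{(0)}=\mathbf v_q+\boldsymbol\pi_{\rm last}$. Writing $\mathbf z_j=\mathbf z_j^{(\ell-1)}$, layer $\ell$ updates each of these $2m$ states $\mathbf s$ by

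$$
\tilde{\mathbf s}=\mathbf s+\sum_{h=1}^H\frac{\sum_jp_j\exp(\mathbf s^\top W^{(h,\ell)}\mathbf z_j)V^{(h,\ell)}\mathbf z_j}{\sum_jp_j\exp(\mathbf s^\top W^{(h,\ell)}\mathbf z_j)},
\qquad \mathbf s\leftarrow\tilde{\mathbf s}+\mathcal N^{(\ell)}(\tilde{\mathbf s}). \tag{3}
$$

Put $F_q(\mathbf p)=\rho(\mathbf u_q^{(L)})$. All these quantities are continuous on $\Delta$.

**Lemma A.1.** *If $x_1,\dots,x_{n-1}$ are independent with law $\mathbf p$ and $x_n=q$, then*

$$
\mathbb E|T(\mathbf x)-F_q(\mathbf p)|\le C/\sqrt n,
$$

*where $C$ depends only on $T$. For $B$-bounded ReLU transformers, $C$ depends only on $m,d,L,H,B$.*

*Proof.* Each head takes a convex combination of values. Hence all actual and limiting states lie in a ball whose radius is independent of $n$ and $\mathbf p$. On this ball the MLPs are Lipschitz. The attention exponentials are Lipschitz there too, and lie between two positive constants.

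Let $\bar X_i^{(\ell)}=\mathbf z_{x_i}^{(\ell)}$ for $i<n$, and let $\bar X_n^{(\ell)}=\mathbf u_q^{(\ell)}$. We show by induction on $\ell$ that

$$
\mathbb E\|X_i^{(\ell)}-\bar X_i^{(\ell)}\|=O(i^{-1/2})\qquad\text{for all } i\le n.
$$

For $\ell=0$, only position $1$ has an error. For the induction step write $J_i=[N]$, where $N\ge i$. After division by $N$, the numerator and the denominator of each head have the form $\frac1N\sum_{j\le N}\phi(X_i,X_j)$, with $\phi$ bounded and Lipschitz. Replacing $X$ by $\bar X$ causes an expected error of

$$
O\Big(i^{-1/2}+\frac1N\sum_{j\le N}j^{-1/2}\Big)=O(i^{-1/2}).
$$

Let $\hat{\mathbf p}$ be the empirical distribution of $x_1,\dots,x_N$. The new average differs from $\sum_ap_a\phi(\bar X_i,\mathbf z_a)$ by $O(\|\hat{\mathbf p}-\mathbf p\|_1+1/N)$, which has expectation $O(\sqrt{m/N})$. The denominators are bounded below and the MLP is Lipschitz, so the induction closes. Take $i=n$ and apply $\rho$.

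A $B$-bounded ReLU MLP is $B^2$-Lipschitz and has $\|\mathcal N(0)\|\le B^2+B$. In that case no constant above depends on the width. ∎

#### A.3.2 Freezing the exponentials

A **branch system** is recursion (3) with each of its $2mL$ MLP evaluations replaced by a single formula of the form (1), used on all of $\mathbb R^d$. Different evaluations may use different formulas.

A branch system is a finite circuit with input $\mathbf p$. Its gates are real constants, sums, products, exponentials and divisions. Every denominator has the form $\sum_jp_jE_j$ or $1+E$, where $E_j$ and $E$ are outputs of exponential gates. Thus every gate is real analytic on a neighborhood of $\Delta$ in its affine hull. Moreover, the denominators stay positive on $\Delta$ if the exponential gates are replaced by arbitrary positive numbers.

We use the following result.

**Theorem (Ax, 1971).** *Let $f_1,\dots,f_N$ be complex formal power series in finitely many variables. Suppose they have zero constant terms and are linearly independent over $\mathbb Q$. Then the transcendence degree of $\mathbb C(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})$ over $\mathbb C$ is at least $N$ plus the rank of the Jacobian matrix of $(f_1,\dots,f_N)$.*

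**Lemma A.2.** *Consider a branch system, and let $f_1,\dots,f_N\in C(\Delta)$ be the arguments of its exponential gates. Let $\Lambda$ be a real linear functional on $C(\Delta)$ with $\Lambda1=1$. Replace the $i$-th exponential gate by the constant $e^{\Lambda f_i}$, for all $i$ simultaneously. Every output that was identically $p_q$ remains identically $p_q$ on $\Delta$.*

*Proof.* Use $p_1,\dots,p_{m-1}$ as coordinates, and fix an interior point $\mathbf p^\circ$. The functions $f_i-f_i(\mathbf p^\circ)$ generate a finitely generated torsion-free abelian group. Choose a basis $h_1,\dots,h_r$ of this group, and put $\theta_a=e^{h_a}$. There are integers $n_{ia}$ with

$$
f_i=f_i(\mathbf p^\circ)+\sum_an_{ia}h_a,\qquad e^{f_i}=e^{f_i(\mathbf p^\circ)}\prod_a\theta_a^{n_{ia}}.
$$

Introduce variables $\mathbf t\in(0,\infty)^r$, and replace the $i$-th exponential gate by $e^{f_i(\mathbf p^\circ)}\prod_at_a^{n_{ia}}$. Every gate becomes a rational function $R(\mathbf p,\mathbf t)$ with a denominator that is positive on $\Delta\times(0,\infty)^r$. Its original value is $R(\mathbf p,\boldsymbol\theta(\mathbf p))$. In particular every $f_i$, and hence every $h_a$, lies in the field $\mathbb C(\mathbf p,\boldsymbol\theta)$.

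Put $g_j=\sqrt{-1}\,(p_j-p_j^\circ)$ for $j<m$. Apply Ax's theorem to the Taylor series of $h_1,\dots,h_r,g_1,\dots,g_{m-1}$ at $\mathbf p^\circ$. Separating real and imaginary parts shows that these series are independent over $\mathbb Q$. Their Jacobian has rank $m-1$. The field in the theorem therefore has transcendence degree at least $r+2(m-1)$.

That field is generated by the $r+2(m-1)$ elements $\theta_a$, $p_j$ and $e^{g_j}$. Consequently these elements are algebraically independent. In particular, no nonzero polynomial vanishes identically at $(p_1,\dots,p_{m-1},\boldsymbol\theta(\mathbf p))$.

An identity $R(\mathbf p,\boldsymbol\theta(\mathbf p))=p_q$ thus implies $R(\mathbf p,\mathbf t)=p_q$ for all $\mathbf p\in\Delta$ and all positive $\mathbf t$. Set $t_a=e^{\Lambda h_a}$. Since $\Lambda1=1$, the $i$-th exponential gate takes the value $e^{\Lambda f_i}$. ∎

We call the result a **frozen system**. Each sigmoid $\sigma(f)$ has become the constant $\sigma(\Lambda f)$. Hence each MLP evaluation is now a polynomial map of degree at most $k$.

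#### A.3.3 Evaluation at the vertices

**Lemma A.3.** *Suppose a branch system of degree $k$ outputs $p_q$ on all of $\Delta$ for every query $q$ in a set $S$. Then $|S|\le\binom{dL+k^L}{k^L}$.*

*Proof.* Freeze the system, taking $\Lambda$ to be evaluation at any point. Evaluate the frozen system at $\mathbf p=\mathbf e_j$. In each head only the term with index $j$ remains, and its attention weight cancels. Attention in layer $\ell$ therefore adds the same vector

$$
\boldsymbol\xi_j^{(\ell)}=\sum_{h=1}^HV^{(h,\ell)}\mathbf z_j^{(\ell-1)}(\mathbf e_j)\in\mathbb R^d
$$

to every state. Here $\mathbf z_j^{(\ell-1)}$ refers to the frozen system. The query states satisfy

$$
\mathbf u_q^{(\ell)}(\mathbf e_j)=P_{q,\ell}\big(\mathbf u_q^{(\ell-1)}(\mathbf e_j)+\boldsymbol\xi_j^{(\ell)}\big), \tag{4}
$$

where $P_{q,\ell}$ is the identity plus the frozen MLP. It has degree at most $k$ and does not depend on $j$.

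Put $\boldsymbol\xi_j=(\boldsymbol\xi_j^{(1)},\dots,\boldsymbol\xi_j^{(L)})\in\mathbb R^{dL}$. By (4), the output for $q$ is $G_q(\boldsymbol\xi_j)$ for a polynomial $G_q$ of degree at most $k^L$. Lemma A.2 gives

$$
G_q(\boldsymbol\xi_j)=\mathbb I[q=j]\qquad\text{for all }q\in S,\ j\in[m]. \tag{5}
$$

So the polynomials $G_q$ with $q\in S$ are linearly independent. The space of polynomials of degree at most $k^L$ in $dL$ variables has dimension $\binom{dL+k^L}{k^L}$. ∎

For SwiGLU, a better choice of $\Lambda$ makes the quadratic part of the first layer the same for all queries.

**Lemma A.4.** *Suppose a SwiGLU transformer satisfies $F_q(\mathbf p)=p_q$ on $\Delta$ for every $q\in S$. Then $|S|\le\binom{d(L+1)+2^{L-1}}{2^{L-1}}$.*

*Proof.* Recursion (3) is itself a branch system. Write the first MLP as

$$
\mathcal N^{(1)}(\mathbf z)=\mathbf b+\sum_i\mathbf w_i\,\sigma(\alpha_i(\mathbf z))\,\alpha_i(\mathbf z)\,\beta_i(\mathbf z),
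$$

and let $\bar\alpha_i,\bar\beta_i$ be the linear parts of $\alpha_i,\beta_i$. At $\mathbf e_j$, the input of this MLP for query $q$ is $\mathbf u_q^{(0)}+\boldsymbol\xi_j^{(1)}$, where $\boldsymbol\xi_j^{(1)}=\sum_hV^{(h,1)}\mathbf v_j$. This holds both before and after freezing.

Call unit $i$ *flat* if $\bar\alpha_i(\boldsymbol\xi_j^{(1)})$ does not depend on $j$. Choose $\mathbf c\in\mathbb R^m$ with $\sum_jc_j=0$ such that

$$
\gamma_i=\sum_jc_j\,\bar\alpha_i(\boldsymbol\xi_j^{(1)})\ne0
$$

for every non-flat unit. This is possible because we only need to avoid finitely many proper subspaces. Freeze the system using

$$
\Lambda_\tau f=f(\mathbf e_1)+\tau\sum_jc_jf(\mathbf e_j).
$$

For query $q$, the frozen sigmoid of unit $i$ is $\sigma\big(\alpha_i(\mathbf u_q^{(0)}+\boldsymbol\xi_1^{(1)})+\tau\gamma_i\big)$. If the unit is not flat, this tends to $\mathbb I[\gamma_i>0]$ as $\tau\to\infty$. The limit does not depend on $q$.

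Every frozen sigmoid in the system is $\sigma$ of an affine function of $\tau$, so all of them converge. The outputs at the vertices are polynomials in these sigmoid values and do not involve the attention weights. Hence (4) and (5) remain true with the limiting values.

In this limit, a flat unit contributes an affine function of $\boldsymbol\xi_j^{(1)}$, because its factor $\alpha_i$ does not vary with $j$. Expanding the remaining units gives

$$
\mathbf u_q^{(1)}(\mathbf e_j)=A_q(\boldsymbol\xi_j^{(1)})+\boldsymbol\eta_j,\qquad
\boldsymbol\eta_j=\sum_{i:\gamma_i>0}\mathbf w_i\,\bar\alpha_i(\boldsymbol\xi_j^{(1)})\,\bar\beta_i(\boldsymbol\xi_j^{(1)}),
$$

where $A_q$ is affine and $\boldsymbol\eta_j\in\mathbb R^d$ does not depend on $q$. The other $L-1$ layers each at most double the degree. The output for $q$ is therefore a polynomial of degree at most $2^{L-1}$ in $(\boldsymbol\xi_j,\boldsymbol\eta_j)\in\mathbb R^{d(L+1)}$. By (5), these polynomials are linearly independent for $q\in S$. ∎

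#### A.3.4 Completing the proof

Convergence follows from Lemma A.1. For each $\mathbf p$, record the set $S(\mathbf p)=\{q:F_q(\mathbf p)=p_q\}$ and the pieces used by the $2mL$ MLP evaluations in (3). There are finitely many possible records, and each occurs on a Borel set.

Suppose $|S(\mathbf p)|>K$ on a set of positive measure. Then a single record, with a set $S$ of size greater than $K$, occurs on a set $E$ of positive measure. The recorded pieces define a branch system that agrees with (3) on $E$. For $q\in S$, its output minus $p_q$ is real analytic and vanishes on $E$, so it vanishes on all of $\Delta$. This contradicts Lemma A.3, or Lemma A.4 in the SwiGLU case. ∎

### A.4 Rotary Position Embeddings

With rotary embeddings (Su et al., 2021), the logit of a head is $(W_QX_i)^\top R^{\,j-i}W_KX_j$ for an orthogonal matrix $R$. Let $\mathcal G$ be the closure of the group generated by $R$, with its Haar probability measure. Averages of a continuous function over $N$ consecutive powers of $R$ converge to its integral over $\mathcal G$, uniformly in the starting power. In (3), replace the attention exponential by

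$$
\int_{\mathcal G}\exp\big((W_Q\mathbf s)^\top U\,W_K\mathbf z_j\big)\,dU,
$$

which is positive and real analytic in $(\mathbf s,\mathbf z_j)$.

In the proof of Lemma A.1, the function $\phi$ now also depends on $R^{\,j-i}$. Fix any of the $2m$ possible values of $\bar X_i$. By independence, the average over $j\le N$ has expected distance $O(N^{-1/2})$ from its mean. That mean converges to the corresponding Haar integral, uniformly in $i$. The same induction therefore gives errors that tend to zero as $i\to\infty$, uniformly in $n\ge i$.

If the MLPs are piecewise polynomial, Lemma A.3 needs no freezing, since any positive attention kernel cancels at a vertex. Section A.3.4 uses only convergence and analyticity. Thus the first bound of Theorem 4.3 holds unchanged. ∎

## Appendix B: Proofs from Section 5

### B.1 Proof of Theorem 5.1

Fixing the active units of a $B$-bounded ReLU MLP gives an affine map whose linear and constant parts have norm at most $B^2+B$. Let $\Omega$ be the set of all branch systems whose $2mL$ MLP evaluations are affine maps with these bounds, and whose other parameters are $B$-bounded. This is a compact finite-dimensional parameter set. It depends on neither the width nor $n$.

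For $\omega\in\Omega$ with outputs $F_q^\omega$, put

$$
D_\omega(\mathbf p)=\sum_{q=1}^m\big(F_q^\omega(\mathbf p)-p_q\big)^2.
$$

This function is jointly analytic near $\Omega\times\Delta$. Since $m>dL+1$, Lemma A.3 shows that no $D_\omega$ vanishes identically. We claim that there are $C,\gamma>0$ such that

$$
\mathrm{vol}\{\mathbf p\in\Delta:D_\omega(\mathbf p)\le\varepsilon\}\le C\varepsilon^\gamma
\qquad\text{for all }\omega\in\Omega,\ 0<\varepsilon\le1. \tag{6}
$$

We use the one-dimensional sublevel estimate (Carbery et al., 1999): if $r\ge1$ and a smooth real function $f$ satisfies $|f^{(r)}|\ge\delta$ on an interval, then the subset where $|f|\le\varepsilon$ has length at most $C_r(\varepsilon/\delta)^{1/r}$.

By analyticity, at every $(\omega,\mathbf p)\in\Omega\times\Delta$ some directional derivative of $D_\omega$, of some order $r\ge0$, is nonzero. Its absolute value is at least some $\delta>0$ on the product of a neighborhood of $\omega$ and a ball around $\mathbf p$. If $r=0$, the sublevel set in that ball is empty for $\varepsilon<\delta$. If $r\ge1$, the estimate along parallel lines and Fubini's theorem bound its volume by $O(\varepsilon^{1/r})$. Finitely many such products cover $\Omega\times\Delta$, which proves (6).

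Now let $T$ have width $w$ and count at length $n$. For the random input of Lemma A.1,

$$
|F_q(\mathbf p)-p_q|\le\mathbb E|F_q(\mathbf p)-T(\mathbf x)|+\frac1{2n}+\mathbb E\Big|\frac{y_{QC}}n-p_q\Big|=O(n^{-1/2}),
$$

uniformly in $\mathbf p$, $q$ and $w$.

By the usual bound for hyperplane arrangements, $w$ ReLU units on $\mathbb R^d$ have at most $\sum_{i\le d}\binom wi\le(w+1)^d$ activation patterns. So $\Delta$ splits into at most $(w+1)^{2mLd}$ sets, on each of which (3) agrees with one system $\omega\in\Omega$. On that set $D_\omega=O(1/n)$. For large $n$, (6) gives

$$
\mathrm{vol}(\Delta)\le(w+1)^{2mLd}\cdot O(n^{-\gamma}).
$$

The theorem follows for any positive $c<\gamma/(2mLd)$. ∎

### B.2 Proof of Proposition 5.2

Take the SwiGLU construction of Theorem 4.2 with binary digits. Each of its MLPs computes a fixed quadratic polynomial map, and its states are bounded independently of $n$. Write each quadratic map as an affine map plus a linear combination of squares of linear forms. Choose $R$ so that these forms lie in $[-R,R]$ at every point within distance $1$ of a reachable state.

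Replace $u^2$ by its piecewise linear interpolant on $N$ equal subintervals of $[-R,R]$. The error is at most $R^2/N^2$. With interior knots $u_i$, the interpolant is an affine function with bounded coefficients plus

$$
\sum_{i=1}^{N-1}\frac{4R}{\sqrt N}\,\mathrm{ReLU}\Big(\frac{u-u_i}{\sqrt N}\Big).
$$

In this representation, the input weights, biases and output weights have Euclidean norms bounded independently of $N$. Each affine term takes two more units. We obtain a $B$-bounded ReLU transformer of width $O(N)$, with constants depending only on $m$.

Attention occurs only before the first MLP, so it is unchanged. The exact MLPs are Lipschitz on bounded sets. By induction on the layers, for sufficiently large $N$ all state errors are $O(N^{-2})$, and in particular below $1$. Taking $N=O(\sqrt n)$ makes the output error less than $1/(2n)$ on every input. ∎
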